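# Sharp Rigidity Bounds for Quasi Isometric Feature Centroid Simplexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2025) analyze graph neural networks (GNNs) by comparing the simplex of $k$ class centroids with a model simplex. They show that if corresponding edge vectors differ by at most $\epsilon$, then the simplexes are $\epsilon$-quasi isometric. We determine how far this implication can be reversed. Any two $\epsilon$-quasi isometric simplexes have congruent copies in $\mathbb R^{2k-2}$ whose edge vectors differ by at most $\epsilon\sqrt{k/2}$. This constant is optimal whenever a Hadamard matrix of order $k$ exists. Over models of condition number at most $\kappa$, the optimal factor is $\sqrt k\min\{1,\kappa/\sqrt{\log k}\}$ up to absolute constants. In particular, it is of order $\sqrt{k/\log k}$ for the regular model. As an application, consider centroid simplexes that are $\epsilon$-quasi isometric to the probability simplex. In the worst case, an affine layer without softmax can recover neighborhood label distributions from noiseless aggregated features with vanishing Euclidean error if and only if $\epsilon=o(\sqrt{\log k/k})$.

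## 1 Introduction

A graph convolution averages the features in a neighborhood. When the averaging removes most of the noise, the result is close to a convex combination of class centroids. Ji et al. (2025) therefore study the *feature centroid simplex*, the convex hull of these centroids. They prove that when it is close to a regular model, one linear layer turns the aggregated feature of a node into the label distribution of its neighborhood.

Their framework has two notions of closeness. *Quasi isometry* compares distances between corresponding points of two simplexes, and depends only on their shapes. *Vertex quasi isometry* compares corresponding edges as vectors, and requires an alignment. Their Lemma 3 shows that the second notion implies the first with the same error, and their main theorems assume the second. Their numerical evidence, however, measures only distances. This raises two questions. Can simplexes with almost the same distances be aligned? Is quasi isometry alone enough for a linear layer to work?

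In general, aligning approximately congruent sets requires a thickness assumption or loses a square root of the error (Alestalo et al., 2001). Neither happens here, but there is an unavoidable loss in the number $k$ of classes. Our contributions are as follows:

- We prove a converse of their Lemma 3 for all simplexes, including degenerate ones, with alignment in $\mathbb R^{2k-2}$. Its constant $\sqrt{k/2}$ is optimal for Hadamard orders $k$, and asymptotically optimal as $k\to\infty$ (Theorem 1).

- We find the optimal order of the constant for every bound on the condition number of the model. A regular model gains a factor of order $\sqrt{\log k}$, and the gain disappears at condition number $\sqrt{\log k}$ (Theorem 2).

- Under $\epsilon$-quasi isometry to the probability simplex, with $\epsilon$ at least a constant multiple of $k^{-1/2}$, the worst-case noiseless error of the best affine layer has order $\min\{1,\epsilon\sqrt{k/\log k}\}$. A nonlinear readout has error at most $\epsilon$ (Theorem 3).

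Appendix A lists the notation and Appendix B contains the proofs. Related works and limitations are in Appendices C and D.

## 2 Two distances between simplexes

We recall the two notions of closeness and express them through matrices. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\lesssim,\gtrsim,\asymp$ hide positive absolute constants.

### 2.1 Quasi isometry and alignment

Let $k\ge2$. A *simplex* $\Delta_y$ is the convex hull of labeled points $y^1,\dots,y^k$, which may be affinely dependent. The probability simplex $\Delta_C$ has the standard basis $p_1,\dots,p_k$ as its vertices. For $x\in\mathbb R^k$, write $y(x)=\sum_i x_iy^i$.

**Definition 1.** *For simplexes $\Delta_y,\Delta_z$, let*

$$q(\Delta_y,\Delta_z)=\max_{a,b\in\Delta_C}\big|\,\|y(a)-y(b)\|-\|z(a)-z(b)\|\,\big|,$$

$$d(\Delta_y,\Delta_z)=\min\max_{i<j}\|(\tilde y^i-\tilde y^j)-(\tilde z^i-\tilde z^j)\|,$$

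*where the minimum is over congruent copies $\Delta_{\tilde y},\Delta_{\tilde z}$ in a common Euclidean space.*

In the terms of Ji et al. (2025, Definitions 4 and 5), $q\le\epsilon$ is $\epsilon$-quasi isometry, and $d\le\epsilon$ is vertex $\epsilon$-quasi isometry after alignment. Their Lemma 3 states that $q\le d$.

The edges of the two copies span at most $2k-2$ dimensions, so the minimum is attained. In a feature space of dimension at least $2k-2$, the alignment is simply a rigid motion of the model.

### 2.2 Shape matrices

Let $H=\{x\in\mathbb R^k:\sum_ix_i=0\}$, and let $Q$ be the orthogonal projection onto $H$.

**Definition 2.** *The* shape matrix *of $\Delta_y$ is the positive semidefinite $k\times k$ matrix $A$ with $\|Ax\|=\|y(Qx)\|$ for all $x$. The* condition number *of $\Delta_y$ is the ratio of the largest to the smallest eigenvalue of $A$ on $H$. It is infinite if the latter is zero.*

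Every positive semidefinite matrix with range in $H$ is the shape matrix of its own columns. The shape matrix of $\Delta_C$ is $Q$, and the regular simplexes are those with condition number $1$.

Let $A,B$ be the shape matrices of $\Delta_y,\Delta_z$. The differences $a-b$ of points of $\Delta_C$ fill the set $\{x\in H:\|x\|_1\le2\}$. Hence

$$q\le\epsilon\iff\big|\,\|Ax\|-\|Bx\|\,\big|\le\tfrac\epsilon2\|x\|_1\quad\text{for all }x\in H.\tag{1}$$

Centering both copies gives

$$d=\min\Big\{\max_{i<j}\|(\tilde A-\tilde B)(p_i-p_j)\|\ :\ \tilde A^{\mathsf T}\tilde A=A^2,\ \tilde B^{\mathsf T}\tilde B=B^2\Big\}.\tag{2}$$

Our examples use the following lower bound.

**Lemma 1.** *If $A$ and $B$ commute, then $d^2\ge\frac2{k-1}\|A-B\|_F^2$.*

## 3 The rigidity of model simplexes

We first allow an arbitrary model, and then restrict its shape.

### 3.1 Arbitrary models

**Theorem 1.** *(a) Any two simplexes with $k$ vertices satisfy $d\le\sqrt{k/2}\;q$.*

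*(b) The supremum of $d/q$ over pairs with $q>0$ equals $\sqrt{k/2}$ if a Hadamard matrix of order $k$ exists. For general $k$, it is $(1-o(1))\sqrt{k/2}$ as $k\to\infty$.*

**Discussions** The bound involves neither the diameter nor the thickness of the simplexes. It therefore covers the degenerate models that Ji et al. associate with hard datasets. The extremal pairs have widely separated eigenvalues, so one may hope for a smaller constant when the model is well conditioned.

### 3.2 Regular and well-conditioned models

**Theorem 2.** *For all $k\ge2$ and $\kappa\ge1$,*

$$\sup\frac{d(\Delta_y,\Delta_z)}{q(\Delta_y,\Delta_z)}\asymp\sqrt k\,\min\Big\{1,\frac{\kappa}{\sqrt{\log k}}\Big\},$$

*where the supremum is over pairs with $q>0$ in which $\Delta_z$ has condition number at most $\kappa$.*

The logarithm in the upper bound comes from the next lemma. For a symmetric matrix $M$, its *negative part* is $N=(|M|-M)/2$, where $|M|=(M^2)^{1/2}$.

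**Lemma 2.** *Let $M$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$, and let $t=n^{7/8}$. Suppose that*

$$z^{\mathsf T}Mz\ge-t^{-1/2}\|z\|_1^2-t^{1/2}\|z\|^2\quad\text{for all }z\in\mathbb R^n.\tag{3}$$

*Then its negative part satisfies $\|N\|_F\lesssim n/\sqrt{\log(en)}$.*

**Discussions** Edge lengths alone cannot give the logarithmic gain. Let $k\ge4$ be a power of two. In $\mathbb R^{k/2}$, take the standard basis together with the normalized rows of a Hadamard matrix. All edges have length $\sqrt2+O(k^{-1/2})$. However, the shape matrix has at least $k/2-1$ zero eigenvalues on $H$, so Lemma 1 gives $d^2\ge(k-2)/(k-1)$ relative to $\Delta_C$.

In particular, the spread of edge lengths, which Ji et al. (2025, Appendix E.2) use as a proxy for the vertex error, can underestimate that error by a factor of order $\sqrt k$.

## 4 Consequences for GNN layers

Let $e_1,\dots,e_k\in\mathbb R^m$ be the class centroids, with simplex $\Delta_e$. For a node $v$, let $y_v$ be the mean feature of its neighborhood and $\mu_v\in\Delta_C$ the label distribution of that neighborhood. Without noise, $y_v$ equals the mixed centroid $e(\mu_v)$. Ji et al. (2025, Theorem 1) study the noise $\|y_v-e(\mu_v)\|$. We determine the additional error caused by the shape.

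We normalize the regular model to be $\Delta_C$. For a model of side length $r$, multiply the features and $\epsilon$ by $\sqrt2/r$.

**Theorem 3.** *There is an absolute constant $K$ such that the following hold for $k\ge3$.*

*(a) If $q(\Delta_e,\Delta_C)\le\epsilon$, there is an affine map $L:\mathbb R^m\to\mathbb R^k$ such that, for all $y\in\mathbb R^m$ and $\mu\in\Delta_C$,*

$$\|L(y)-\mu\|\le\|y-e(\mu)\|+K\epsilon\sqrt{k/\log k}.$$

*(b) For every $\epsilon\ge K/\sqrt k$, there are $m$ and $\Delta_e\subset\mathbb R^m$ with $q(\Delta_e,\Delta_C)\le\epsilon$ and the following property. For every affine $L:\mathbb R^m\to\mathbb R^k$ and all $y^1,\dots,y^k\in\mathbb R^m$, in particular for $y^c=e_c$,*

$$\frac1k\sum_{c=1}^k\|L(y^c)-p_c\|^2\gtrsim\min\Big\{1,\frac{\epsilon^2k}{\log k}\Big\}.$$

*(c) If $q(\Delta_e,\Delta_C)\le\epsilon$, there is a map $f:\mathbb R^m\to\Delta_C$ with $\|f(y)-\mu\|\le\|y-e(\mu)\|+\epsilon$ for all $y$ and $\mu$.*

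**Discussions** Part (a) applies on every graph, with $y=y_v$ and $\mu=\mu_v$. In (b), we may take $y^c$ to be the aggregated feature of a node whose whole neighborhood has class $c$. Thus neither homophily nor large degree removes the error.

Together, (a) and (b) show that the worst-case noiseless error tends to zero exactly when $\epsilon=o(\sqrt{\log k/k})$. At $\epsilon\asymp\sqrt{\log k/k}$, the two simplexes become indistinguishable in $q$ and the readout in (c) succeeds. Yet for some such $\Delta_e$, every affine layer has error bounded away from zero.

The restriction on $\epsilon$ in (b) is necessary up to a constant. If $\epsilon<2/\sqrt k$, then (1) gives $\|Ax\|\ge(1-\epsilon\sqrt k/2)\|x\|$ on $H$, so $\mu\mapsto e(\mu)$ has an exact affine inverse.

For comparison, Theorem 2 of Ji et al. (2025) gives a linear map with no shape error. It assumes vertex quasi isometry, and at side length $\sqrt2$ its hypothesis forces $\epsilon=O(k^{-3/2})$. Theorem 3 gives the full extent to which that range can be enlarged under quasi isometry alone, if a bias term and a vanishing error are allowed.

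## 5 Conclusions

The two notions of closeness for centroid simplexes are equivalent up to a factor of at most $\sqrt{k/2}$. For a regular model, the optimal factor has order $\sqrt{k/\log k}$. The same factor sets the worst-case threshold for an affine layer to recover neighborhood label distributions from a coarsely regular simplex.

## A List of notations

| Object | Notation |
|---|---|
| Number of classes, feature dimension | $k$, $m$ |
| Probability simplex and its vertices | $\Delta_C$, $p_i$ |
| Sum-zero subspace and its projection | $H$, $Q$ |
| Quasi isometry error, alignment error | $q$, $d$ |
| Shape matrices of a simplex and its model | $A$, $B$ |
| Principal submatrix on an index set $S$ | $M_S$ |
| Frobenius norm | $\Vert\cdot\Vert_F$ |

## B Theoretical discussions and proofs

*Proof of Lemma 1.* Let $\tilde A,\tilde B$ be as in (2). Write $\tilde A=U_1A$ and $\tilde B=U_2B$ with $\|U_1\|,\|U_2\|\le1$. Since $BA$ is positive semidefinite,

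$$\operatorname{tr}(\tilde A^{\mathsf T}\tilde B)=\operatorname{tr}(U_1^{\mathsf T}U_2BA)\le\operatorname{tr}(BA).$$

Thus $\|\tilde A-\tilde B\|_F\ge\|A-B\|_F$. We have $\sum_{i<j}(p_i-p_j)(p_i-p_j)^{\mathsf T}=kQ$, so the mean of the $\binom k2$ squared edge errors is $\frac2{k-1}\|\tilde A-\tilde B\|_F^2$. The maximum is at least the mean. $\square$

The orthonormal basis in the next proof is the optimal measurement of Fuchs & Caves (1995). We include its construction.

*Proof of Theorem 1.* (a) For a $k\times k$ matrix $T$ with $\|T\|\le1$, the maps

$$\tilde Ax=(Ax,0),\qquad\tilde Bx=\big(TBx,(I-T^{\mathsf T}T)^{1/2}Bx\big)$$

are admissible in (2). The quantity

$$\|(\tilde A-\tilde B)x\|^2=\|Ax\|^2+\|Bx\|^2-2\langle Ax,TBx\rangle$$

is affine in $T$. By the minimax theorem, there are probability weights $w_{ij}$ on the edges such that

$$d^2\le\min_{\|T\|\le1}\big(\|X\|_F^2+\|Z\|_F^2-2\operatorname{tr}(X^{\mathsf T}TZ)\big),\tag{4}$$

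where $W=\sum_{i<j}w_{ij}(p_i-p_j)(p_i-p_j)^{\mathsf T}$, $X=AW^{1/2}$ and $Z=BW^{1/2}$.

We claim that there are an orthogonal $T$ and an orthonormal basis $(u_l)$ with

$$\operatorname{tr}(X^{\mathsf T}TZ)=\sum_l\|Xu_l\|\,\|Zu_l\|.$$

By approximation and compactness of the orthogonal group, it suffices to prove this for arbitrary invertible $X,Z$. Polar decomposition gives an orthogonal $T$ such that $TZX^{\mathsf T}$ is symmetric positive definite. Then so is $X^{-1}TZ=X^{-1}(TZX^{\mathsf T})X^{-\mathsf T}$. For an orthonormal eigenbasis $(u_l)$ of this matrix, $TZu_l$ is a positive multiple of $Xu_l$. This proves the claim.

The range of $W$ lies in $H$, and $\operatorname{tr}W=2$. By (4) and (1),

$$d^2\le\sum_l\big(\|Xu_l\|-\|Zu_l\|\big)^2\le\frac{q^2}4\sum_l\|W^{1/2}u_l\|_1^2\le\frac{q^2k}4\operatorname{tr}W=\frac{q^2k}2.$$

(b) Let $h_0,\dots,h_{k-1}\in\{\pm1\}^k$ be the rows of a Hadamard matrix, normalized so that $h_0=(1,\dots,1)$. For $R>1$, put

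$$B=\frac1{2\sqrt k}\sum_{l=1}^{k-1}R^lh_lh_l^{\mathsf T},\qquad A=B+\frac{\sqrt k}2Q.$$

Lemma 1 gives $d^2\ge k/2$.

Let $x\in H$ be nonzero with $\|x\|_1\le2$, and set $t_l=\langle h_l,x\rangle/2\in[-1,1]$. Then $\|Bx\|^2=\sum_lR^{2l}t_l^2$ and $\|Ax\|^2=\sum_l(R^l+1)^2t_l^2$. Moreover,

$$\Big(\sum_lR^lt_l^2\Big)^2\le\sum_lR^lt_l^2\Big(R^l+2\sum_{i<l}R^i\Big)\le\Big(1+\frac2{R-1}\Big)\|Bx\|^2.$$

Consequently,

$$0\le\|Ax\|-\|Bx\|\le\frac{\sum_l(2R^l+1)t_l^2}{2\|Bx\|}\le\Big(1+\frac1{2R}\Big)\Big(1+\frac2{R-1}\Big)^{1/2}.$$

The right side bounds $q$ and tends to $1$ as $R\to\infty$. This proves the first assertion.

Repeating corresponding vertices changes neither $q$ nor $d$. Paley's construction gives a Hadamard matrix of order $p+1$ for every prime $p\equiv3\pmod4$. By the prime number theorem in progressions, there is such an order between $(1-o(1))k$ and $k$. The second assertion follows. $\square$

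For Lemma 2, we perturb a sparse Gaussian vector $x$ in the direction $Nx$. Thresholding this perturbation reduces its $\ell_1$ norm by a factor of order $\sqrt{\log n}$, while preserving its correlation with $x$.

*Proof of Lemma 2.* Since $\|N\|_F\le\|M\|_F\le n$, we may assume that $n$ exceeds a large absolute constant. Put

$$\theta=n^{-1/8}=t/n,\qquad\lambda=\sqrt{\log(1/\theta)}\ge2,\qquad h=\|N\|_F/n.$$

We show that $h\le11/\lambda$, and may assume $h\ge1/\lambda$. Applying (3) to a unit eigenvector gives $\|N\|\le2n/\sqrt t$, so $\|N\|^2\le4n/\theta$.

*Step 1: the threshold function.* Let $\gamma$ be standard normal, and define

$$b=\mathbb E\big[|\gamma|\mathbf 1_{|\gamma|\ge\lambda}\big]=\sqrt{2\theta/\pi},\qquad\phi(u)=b^{-1}\operatorname{sign}(u)\mathbf 1_{|u|\ge\lambda}.$$

As $\mathbb P(|\gamma|\ge\lambda)\le b/\lambda$, we have

$$\mathbb E[\gamma\phi(\gamma)]=1,\qquad\mathbb E|\phi(\gamma)|\le1/\lambda,\qquad\mathbb E\phi(\gamma)^2\le\theta^{-1/2}.\tag{5}$$

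Let $\psi$ be either $\phi(u)-u$ or $|\phi(u)|-\mathbb E|\phi(\gamma)|$. Both functions are orthogonal to $1$ and $u$ in Gaussian $L^2$, and have second moment at most $\theta^{-1/2}$. For jointly Gaussian standard variables $\gamma,\gamma'$ with correlation $\rho$, expansion in orthonormal Hermite polynomials gives

$$|\mathbb E\psi(\gamma)\psi(\gamma')|=\Big|\sum_{l\ge2}\hat\psi_l^2\rho^l\Big|\le\theta^{-1/2}\rho^2.\tag{6}$$

*Step 2: the test vector.* Let $D$ be diagonal with independent Bernoulli($\theta$) entries, and let $\xi$ be an independent standard Gaussian vector. Set $x=D\xi$ and $g=Nx$. Given $D$, the vector $g$ is Gaussian with covariance $\Sigma=NDN$.

Write $\sigma_i^2=\Sigma_{ii}$ and $\sigma=h\sqrt t$, so that $\mathbb E\operatorname{tr}\Sigma=n\sigma^2$. With $J=\{i:\sigma_i\ge\sigma/\lambda\}$, define

$$y_i=\begin{cases}\sigma_i\phi(g_i/\sigma_i),&i\in J,\\ g_i,&i\notin J,\end{cases}\qquad w=y-g.$$

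By (5), $\mathbb E[w_ig_i\mid D]=0$. Since $\mathbb E[x\mid g_i,D]$ is linear in $g_i$, it follows that

$$\mathbb E[wx^{\mathsf T}\mid D]=0.\tag{7}$$

By (6), both $\sum_{i,l}|\mathbb E[w_iw_l\mid D]|$ and $\operatorname{Var}\big(\sum_{i\in J}|y_i|\,\big|\,D\big)$ are at most

$$\theta^{-1/2}\sum_{i,l\in J}\frac{\Sigma_{il}^2}{\sigma_i\sigma_l}\le\frac{\lambda^2\|\Sigma\|_F^2}{\sqrt\theta\,\sigma^2}\le\frac{\lambda^2\|N\|^2\operatorname{tr}\Sigma}{\sqrt\theta\,\sigma^2}.$$

Their expectations are therefore at most $\Gamma=4\lambda^2n^2\theta^{-3/2}$.

Our test vector is $z=x+ay$, where $a=\lambda t/(n\sigma)$. Since $h\ge1/\lambda$, we have $a^2\le\lambda^4t/n^2$. As $\sqrt t=n^{7/16}$, for large $n$ this gives

$$a^2\Gamma\le4\lambda^6\,t\,n^{3/16}\le t^{3/2}.\tag{8}$$

*Step 3: its norms.* We have $\mathbb E\|x\|^2=t$ and $\mathbb E\|x\|_1^2\le t+t^2\le2t^2$. By (5),

$$a^2\mathbb E\|y\|^2\le a^2\theta^{-1/2}n\sigma^2=\lambda^2\sqrt\theta\,t\le t.$$

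Given $D$, the mean of $\sum_{i\in J}|y_i|$ is at most $\sum_i\sigma_i/\lambda\le\sqrt{n\operatorname{tr}\Sigma}/\lambda$. Using the variance bound on $J$, and Cauchy–Schwarz outside $J$, we get

$$\mathbb E\Big(\sum_{i\in J}|y_i|\Big)^2\le\frac{n^2\sigma^2}{\lambda^2}+\Gamma,\qquad\mathbb E\Big(\sum_{i\notin J}|y_i|\Big)^2\le\frac{n^2\sigma^2}{\lambda^2}.$$

With (8), this yields $a^2\mathbb E\|y\|_1^2\le6t^2$. Hence $\mathbb E\|z\|^2\le4t$ and $\mathbb E\|z\|_1^2\le16t^2$. By (3),

$$\mathbb E[z^{\mathsf T}Mz]\ge-20t^{3/2}.\tag{9}$$

*Step 4: its quadratic form.* Write $z=(I+aN)x+aw$. We have $MN=NM=-N^2$ and $\mathbb E[xx^{\mathsf T}]=\theta I$. By (7),

$$\mathbb E[z^{\mathsf T}Mz]=\theta\operatorname{tr}(M-2aN^2-a^2N^3)+a^2\mathbb E[w^{\mathsf T}Mw].$$

Here $\theta\operatorname{tr}M\le t$, $\operatorname{tr}N^3\ge0$ and $a\theta\operatorname{tr}N^2=\lambda ht^{3/2}$. Since $|M_{il}|\le1$, the last term is at most $a^2\Gamma\le t^{3/2}$. Thus

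$$\mathbb E[z^{\mathsf T}Mz]\le(2-2\lambda h)t^{3/2}.$$

Comparison with (9) gives $\lambda h\le11$. $\square$

The examples for Theorems 2 and 3 come from a random projection.

**Lemma 3.** *Let $P$ be an orthogonal projection of $\mathbb R^k$ of rank $n\ge k/4$, and let $j$ be an integer with $1\le j\le n/2$. There is an orthogonal projection $R$ of rank $j$, with range inside that of $P$, such that $M=R-\frac jnP$ satisfies*

$$|x^{\mathsf T}Mx|\lesssim\frac{\sqrt{j\log k+k}}k\,\|x\|_1\|x\|\quad\text{for all }x\in\mathbb R^k.$$

*Proof.* Choose the range of $R$ uniformly at random. For a fixed unit vector $x$, the variable $x^{\mathsf T}Mx$ has the law of $\|Px\|^2(S_j/S_n-j/n)$. Here $S_l$ is the sum of the first $l$ squares in a sequence of independent standard normals.

By Laurent & Massart (2000), $|S_l-l|\le2\sqrt{lu}+2u$ with probability at least $1-2e^{-u}$. It follows that

$$\mathbb P\big(|x^{\mathsf T}Mx|>25(\sqrt{ju}+u)/n\big)\le4e^{-u}.$$

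Indeed, for $u\le n/25$ we apply the bound with $l=j$ and $l=n$, noting that then $S_n\ge n/2$. For larger $u$, the threshold exceeds $1$.

For each index set $S$ of size $s$, take a $1/4$-net of the unit sphere of $\mathbb R^S$ with at most $9^s$ points. The norm $\|M_S\|$ is at most twice the maximum of $|x^{\mathsf T}Mx|$ on this net. Use $u_s=6s\log(ek/s)$. The total failure probability is at most

$$4\sum_{s=1}^k(9ek/s)^se^{-u_s}\le4\sum_{s\ge1}(9/e^5)^s<1.$$

We have $u_s\le6s\log(ek)$ and $u_s\le12\sqrt{sk}$. Hence some $R$ satisfies $\|M_S\|\le\alpha\sqrt{|S|}$ for all $S$, with $\alpha\lesssim\sqrt{j\log k+k}/k$.

Now sort the coordinates of any $x$ by decreasing absolute value. Split it into consecutive blocks $x^{(0)},x^{(1)},\dots$ of sizes $1,2,4,\dots$, the last possibly shorter. For $l\ge1$, we have $2^{l/2}\|x^{(l)}\|\le2\|x^{(l-1)}\|_1$, so $\sum_l2^{l/2}\|x^{(l)}\|\le3\|x\|_1$. Therefore

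$$|x^{\mathsf T}Mx|\le\sum_l\Big|\Big\langle x^{(l)},M\Big(x^{(l)}+2\sum_{i<l}x^{(i)}\Big)\Big\rangle\Big|\le2\alpha\|x\|\sum_l2^{(l+1)/2}\|x^{(l)}\|\le9\alpha\|x\|_1\|x\|.\qquad\square$$

*Proof of Theorem 2.* **Upper bound.** By Theorem 1, it suffices to show that $d\lesssim\kappa q\sqrt{k/\log k}$. Rescale so that the eigenvalues of $B$ on $H$ lie in $[1,\kappa]$.

The edges of the model then have length at most $\sqrt2\kappa$, so $d\le3\kappa+q$. If $q>\kappa k^{-7/16}$, this gives $d\le4qk^{7/16}$, which is enough. Assume therefore that $q\le\kappa k^{-7/16}$.

Let $M=A^2-B^2$. Apply (1) to $Qx$ and use $\|Qx\|_1\le2\|x\|_1$. For every $x\in\mathbb R^k$, this gives

$$|x^{\mathsf T}Mx|\le q\|x\|_1\big(2\kappa\|x\|+q\|x\|_1\big).\tag{10}$$

The right side is at most $3\kappa q\|x\|_1^2$, so polarization yields $|M_{ij}|\le6\kappa q$.

For a nonempty index set $S$, put $t=|S|^{7/8}$. Since $q\le\kappa/\sqrt t$, the right side of (10) is also at most

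$$2\kappa q\big(t^{-1/2}\|x\|_1^2+t^{1/2}\|x\|^2\big).$$

Lemma 2 thus applies to both of the matrices $\pm M_S/(6\kappa q)$. As $s/\log(es)$ is increasing for $s\ge1$, there is $\beta\lesssim\kappa q\sqrt{k/\log k}$ such that

$$\|M_S\|_F^2\le\beta^2|S|\quad\text{for every }S.$$

Every nonempty $S$ therefore contains an index $j$ with $\sum_{i\in S}M_{ij}^2\le\beta^2$. Remove such indices one at a time, and number them in reverse order of removal. Then $\sum_{i\le j}M_{ij}^2\le\beta^2$ for all $j$. Let $F$ be the upper triangular part of $M$ with its diagonal halved, so that

$$M=F+F^{\mathsf T},\qquad\|Fp_j\|\le\beta.$$

Put $G=B^+FQ$, where the pseudoinverse satisfies $BB^+=Q$ and $\|B^+\|\le1$. Since $M=QMQ$,

$$(B+G)^{\mathsf T}(B+G)=B^2+QMQ+G^{\mathsf T}G=A^2+G^{\mathsf T}G.$$

Hence there is a linear isometry $U:\mathbb R^k\to\mathbb R^{2k}$ with $U(B+G)x=(Ax,Gx)$ for all $x$. Take $\tilde Ax=(Ax,0)$ and $\tilde B=UB$ in (2). Then $(\tilde B-\tilde A)x=(0,Gx)-UGx$, and so

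$$d\le2\max_{i<j}\|G(p_i-p_j)\|\le4\beta.$$

**Lower bound.** Since $d/q\ge1$, we may assume $k\ge8$. Kashin's theorem (Kashin, 1977) gives a subspace of $\mathbb R^k$ of dimension $\lfloor k/2\rfloor$ on which $\|x\|\le K_0\|x\|_1/\sqrt k$, with $K_0$ absolute. Let $P$ project onto its intersection with $H$. The rank $n$ of $P$ is at least $k/4$. As $\|Px\|_1\le\|x\|_1+\sqrt k\|x-Px\|$, we have

$$\|x\|\le K_0\|x\|_1/\sqrt k+(K_0+1)\|x-Px\|.\tag{11}$$

Take $M$ from Lemma 3 with $j=\lfloor n/2\rfloor$, and define

$$B=P+\kappa(Q-P),\qquad A=(B^2+M)^{1/2}.$$

On the range of $P$, the matrix $M$ has the eigenvalue $1-j/n\ge1/2$ with multiplicity $j$, and its other eigenvalue is $-j/n\ge-1/2$. It vanishes on the orthogonal complement. Thus $A$ and $B$ are commuting shape matrices, and $\|A-B\|_F^2\ge j(\sqrt{3/2}-1)^2$. Lemma 1 gives $d\gtrsim1$.

For nonzero $x\in H$, we have $\big|\|Ax\|-\|Bx\|\big|\le|x^{\mathsf T}Mx|/\|Bx\|$. There are two cases.

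- If $\|x\|\le2K_0\|x\|_1/\sqrt k$, this ratio is at most $\|x\|\lesssim\|x\|_1/\sqrt k$, because $\|M\|\le1$ and $\|Bx\|\ge\|x\|$.
- Otherwise, (11) gives $\|Bx\|\ge\kappa\|x-Px\|\gtrsim\kappa\|x\|$. By Lemma 3, the ratio is $\lesssim\kappa^{-1}\sqrt{\log k/k}\,\|x\|_1$.

By (1), $0<q\lesssim k^{-1/2}\max\{1,\sqrt{\log k}/\kappa\}$. This proves the lower bound. $\square$

*Proof of Theorem 3.* (a) Apply Theorem 2 with $\kappa=1$, and let $\tilde A,\tilde B$ attain (2). Then $\tilde B^{\mathsf T}\tilde B=Q$ and $d\lesssim\epsilon\sqrt{k/\log k}$. There is a linear map $T$ of norm at most $1$ with $Te(x)=\tilde Ax$ for $x\in H$.

With $u=(1/k,\dots,1/k)$, put

$$L(y)=u+\tilde B^{\mathsf T}T(y-e(u)).$$

This map is $1$-Lipschitz, and

$$L(e(\mu))-\mu=\tilde B^{\mathsf T}(\tilde A-\tilde B)\sum_{i,j}\mu_iu_j(p_i-p_j).$$

The right side has norm at most $d$, which proves (a).

(b) Apply Lemma 3 with $P=Q$ and $n=k-1$. Consider the shape matrix $A$ given by

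$$A^2=\frac n{n-j}(Q-R)=Q-\frac n{n-j}M.$$

It has rank $m=n-j$, so it is realized by a simplex $\Delta_e\subset\mathbb R^m$. For nonzero $x\in H$, we have $\big|\|Ax\|-\|x\|\big|\le2|x^{\mathsf T}Mx|/\|x\|$. Therefore $q^2\le K_1(j\log k+k)/k^2$ for an absolute constant $K_1$.

Suppose $\epsilon^2\ge2K_1/k$, and choose

$$j=\Big\lfloor\min\Big\{\frac n2,\frac{\epsilon^2k^2}{2K_1\log k}\Big\}\Big\rfloor\ge1.$$

Then $q\le\epsilon$ and $j/k\gtrsim\min\{1,\epsilon^2k/\log k\}$.

The linear part of any affine $L:\mathbb R^m\to\mathbb R^k$ has rank at most $n-j$. Its range is thus orthogonal to some $j$-dimensional subspace of $H$. Let $\Pi$ project onto that subspace, so that $\Pi L$ is a constant vector $b$. Since $\sum_c\Pi p_c=0$,

$$\frac1k\sum_c\|L(y^c)-p_c\|^2\ge\frac1k\sum_c\|b-\Pi p_c\|^2=\|b\|^2+\frac jk\ge\frac jk.$$

(c) Choose $f(y)\in\Delta_C$ so that $e(f(y))$ is the point of $\Delta_e$ nearest to $y$. Projection onto a closed convex set is $1$-Lipschitz. Hence

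$$\|f(y)-\mu\|\le\|e(f(y))-e(\mu)\|+\epsilon\le\|y-e(\mu)\|+\epsilon.\qquad\square$$

## C Related works

**Approximation by isometries** For bounded Euclidean sets, this subject goes back to John (1961). Alestalo et al. (2001) give square-root bounds for general bounded sets and linear bounds for thick sets, with constants depending on the dimension. Kalton (2003) obtains the sharp logarithmic dependence on dimension for nearly isometric bi-Lipschitz maps of a ball. These works allow nonlinear maps, whereas we treat the affine correspondence between two simplexes.

For finite configurations, Arias-Castro et al. (2020) bound alignment errors through Gram matrices and singular values. Böröczky et al. (2017) prove a stability estimate for the regular simplex among spherical configurations, with a constant polynomial in the dimension. We know of no earlier determination of the constant in Theorem 1 or the rate in Theorem 2.

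**Dimension reduction** The error $q$ is an instance of the convex hull distortion of Narayanan & Nelson (2019). Their upper bound already gives the case of Theorem 3(b) in which $\epsilon$ is a sufficiently large multiple of $\sqrt{\log k/k}$. A gap between linear and nonlinear recovery is also classical in compressed sensing (Kashin, 1977; Donoho, 2006). The main new part of Theorem 3 is the matching bound (a), which holds for every quasi isometric simplex. For pairwise distances alone, sharp dimension bounds appear in Alon & Klartag (2017) and Jain (2026). Section 3.2 shows that pairwise distances cannot yield our logarithmic gain.

**Borrowed techniques** Splitting a rounded Gaussian into a linear part and an orthogonal remainder is familiar from proofs of Grothendieck's inequality (see Alon & Naor, 2006). The decomposition $M=F+F^{\mathsf T}$ follows the row and column splitting associated with Varopoulos (1974). Lemma 3 uses the usual net argument for restricted isometries (Baraniuk et al., 2008).

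## D Limitations

The results are worst-case statements that matter mainly when there are many classes, and we report no experiments. The absolute constants in Theorems 2 and 3 are not optimized. Alignment may use up to $2k-2$ dimensions, and we do not treat rigid motions confined to a smaller space.

After translation and scaling, our examples fit the general feature model of Ji et al. (2025, Section 2.1). They need not have the class-specific supports assumed in Appendix B of that paper. Finally, Theorem 3(b) concerns Euclidean recovery of $\mu_v$ by an affine map. It gives no lower bound for classification error or for readouts that use softmax.
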